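\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Optimal Reversion of the Chernoff Bound]{The Asymptotically Optimal Reversion of the Chernoff Bound near a Log-Concave Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the moment generating function of an arbitrary random variable agrees with that of a log-concave law, at real arguments and up to a relative error $\varepsilon$. We find the best lower and upper bounds for its tails, asymptotically as $\varepsilon\to0$, uniformly in the log-concave law and in the level. They are the tails of the log-concave law at the two ends of a window. The length of the window is given by an obstacle problem and, up to absolute constants, by one integral of the tilted rate function. In every fixed dimension we show that, in the same limit, such data act locally as an ideal low-pass filter, and we identify its pass band.
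\end{abstract}

\maketitle

\section{Introduction}

This paper studies the smallest and the largest tail probability that are compatible with a moment generating function known to relative precision $\varepsilon=e^{-r}$. The given function is assumed to belong to a log-concave law $\nu$. Nothing further is assumed about the true law, which may be discrete or have holes in its support. We solve both optimization problems asymptotically as $r\to\infty$, uniformly in $\nu$ and arbitrarily far into the tail. On the line, the data locate the tail at the level $y$ to within a window of length $h$ and no better, where
\[
\frac1h\asymp\int_{-\infty}^{\infty}\frac{\min\{D(s),r\}}{s^2}\,ds
\]
and $D$ is the rate function of $\nu$ tilted and centered at $y$. We also determine the exact asymptotic length and position of the window, and we prove a sharp local counterpart in $\R^d$ for each fixed $d$.

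Our starting point is the work of Theodosopoulos \cite{theo}, who reverses the Chernoff bound by applying it twice to a tilted measure. He closes by asking for a classification of moment generating functions by the asymptotic gap between lower and upper bound, for a multivariate version, and for bounds that need only approximate knowledge of the moment generating function. Near log-concave laws we treat these questions together, with the best possible lower bound in place of a particular one.

Lower bounds from approximate knowledge were given by Bagdasarov and Ostrovskii \cite{bo} and by Zhang and Zhou \cite{zz}. Like the Tauberian theorems of \cite{kasahara,bf}, they tolerate large errors, and they do not measure what is gained when the error is small. When the true law is itself log-concave, its tails are compared with its rate function in \cite{bc}.

The closest earlier results belong to Tauberian remainder theory, developed by Freud, Korevaar, Ganelius and others \cite{freud,ganelius,korevaar}. That theory finds the order of the remainder for particular scales of growth, above all for powers. There the Laplace transform is a convolution in a logarithmic variable, and McWhirter and Pike \cite{mp} observed that noise imposes a frequency cut-off. A general log-concave law has no such symmetry, and the cut-off depends on the whole shape of the rate function. We know of no earlier formula for it, even up to constants.

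Several of our tools come from approximation theory. Rescaling to functions of exponential type follows Lubinsky's approach to universality \cite{lubinsky}. The growth of a plurisubharmonic extremal function away from the real space appears in Baran's Bernstein inequalities \cite{baran}, and integrals like the one above govern the zeros of orthogonal polynomials with exponential weights \cite{ll}. We build test functions by H\"ormander's method \cite{hscv}. The worst laws come from a duality argument in the spirit of Beurling's balayage, and the last step on the line uses the extremal functions of Beurling and of Graham and Vaaler \cite{gv,vaaler}.

Section 2 states the results and proves the integral formula. Section 3 works out consequences and compares them with earlier bounds. Section 4 contains the proofs of the two main theorems.

\section{Optimal Bounds from an Approximate Moment Generating Function}

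Let $\nu$ be a probability measure on $\R^d$ with a log-concave density $f$, and let $J$ be the interior of its support. Put
\[
g(\xi)\doteq\int e^{\xi\cdot x}\,\nu(dx),\qquad I(y)\doteq\sup_\xi\{\xi\cdot y-\log g(\xi)\}.
\]
An integrable log-concave function decays exponentially, so $\{g<\infty\}$ is open. Hence, for $y\in J$, the supremum is attained at $\Xi(y)\doteq\nabla I(y)$, and $\nu$ tilted by $\Xi(y)$ has mean $y$ \cite[Chapter 9]{bn}. The laws compatible with the data form the set $\cM=\cM(\nu,r)$ of all probability measures $\mu$ such that
\begin{equation}
\Big|\int e^{\xi\cdot x}\,\mu(dx)-g(\xi)\Big|\le e^{-r}g(\xi)\quad\text{whenever }\xi\in\R^d,\ g(\xi)<\infty. \label{eq:data}
\end{equation}
By the Chernoff bound, they are all carried by the closure of $J$.

Fix $y\in J$ and let $\Omega\doteq J-y$. Define
\[
D(x)\doteq I(y+x)-I(y)-\Xi(y)\cdot x,\qquad K(v)\doteq\int_{-\infty}^\infty\frac{\min\{D(sv),r\}}{s^2}\,ds,
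\]
and $\cK\doteq\{K\le1\}$. We write points of $\C^d$ as $z=x+i\tau$. Let $\cU$ be the class of plurisubharmonic (for $d=1$, subharmonic) functions $u$ on $\Omega+i\R^d$ with
\[
u(x)\le D(x),\qquad u(x+i\tau)\le D(x)+r.
\]
The solution of this obstacle problem and the {\it resolution cell} at $y$ are
\[
U\doteq\sup_{u\in\cU}u,\qquad \cH\doteq\{v\in\R^d: U(iv)\le1\}.
\]
The class $\cU$ contains $0$, and with $u$ it contains $u(\bar z)$ and $u(\theta z)$ for $0<\theta<1$. So $U\ge0$, and $\cH$ is symmetric and star-shaped. For $d=1$ it is an interval, and with $\xi=\Xi(y)$ we set
\[
h\doteq\pi\cdot\mathrm{length}(\cH),\qquad \Delta\doteq\frac1\xi\log\frac{e^{\xi h}-1}{\xi h}\qquad(\Delta\doteq h/2\text{ if }\xi=0).
\]
For $\xi\ge0$ we have $h/2\le\Delta\le h$.

\begin{theorem}\label{theo:tail}
For each $\delta>0$ there is $r_\delta$ such that the following holds for all $r\ge r_\delta$, all log-concave $\nu$ on $\R$, and all $y\in J$ not below the mean of $\nu$:
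\begin{align*}
\nu[y+\Delta+\delta h,\infty)&\le\inf_{\mu\in\cM}\mu[y,\infty)\le\nu[y+\Delta-\delta h,\infty),\\
\nu[y+\Delta-h+\delta h,\infty)&\le\sup_{\mu\in\cM}\mu[y,\infty)\le\nu[y+\Delta-h-\delta h,\infty).
\end{align*}
\end{theorem}

Behind this lies a complete description of the compatible laws on the scale of the cell. Fix $d$ and take any sequence $(\nu_k,y_k,r_k)$ as above with $r_k\to\infty$. Let $A_k$ be linear maps such that the sets $A_k^{-1}\cK_k$ lie between two fixed balls centered at $0$. We shall see that $K$ is a norm, so John's theorem provides such maps. The {\it magnification} of $\mu_k\in\cM(\nu_k,r_k)$ is the measure $m_k$ defined by
\[
\int\varphi\,dm_k\doteq\frac1{f_k(y_k)|\det A_k|}\int\varphi\big(A_k^{-1}(x-y_k)\big)\,e^{\Xi_k(y_k)\cdot(x-y_k)}\,\mu_k(dx).
\]
The {\it spectrum} of a tempered distribution is the support of its Fourier transform, taken with the kernel $e^{-it\cdot x}$. For a symmetric convex body $\Gamma$, let $\cP(\Gamma)$ be the set of tempered positive measures $m$ such that $m-1$ has no spectrum in the interior of $\Gamma$. Here $1$ stands for Lebesgue measure.

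\begin{theorem}\label{theo:filter}
After passing to a subsequence there is a symmetric convex body $\cH_\infty$ with $(1-o(1))\cH_\infty\subset A_k^{-1}\cH_k\subset(1+o(1))\cH_\infty$. Along any such subsequence, with $\Gamma$ the polar body of $\cH_\infty$, the following hold.
\begin{enumerate}
\item[(i)] For every choice of $\mu_k\in\cM(\nu_k,r_k)$, the measures $m_k$ are bounded on compact sets, and all their vague limit points lie in $\cP(\Gamma)$.
\item[(ii)] Every $m\in\cP(\Gamma)$ is the vague limit of $m_k$ for some choice of $\mu_k$. If $m$ has a bounded density $\psi$, one can take $\mu_k=\psi_k\nu_k/\int\psi_k\,d\nu_k$, where the $\psi_k\ge0$ are uniformly bounded, $\int\psi_k\,d\nu_k\to1$, and $\psi_k(y_k+A_kt)=\psi(t)$ on balls $|t|\le R_k$ with $R_k\to\infty$.
\end{enumerate}
\end{theorem}

Thus the data fix all local frequencies inside $\Gamma$, and positivity is the only restriction on the others. The cell can be computed from the rate function, with constants that do not depend on the dimension.

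\begin{theorem}\label{theo:cell}
There is $r(d)$ such that, for $r\ge r(d)$, every log-concave $\nu$ on $\R^d$ and every $y\in J$, the function $K$ is a norm and
\[
\tfrac\pi4\,\cK\subset\cH\subset320\,\cK.
\]
\end{theorem}

Before the proof we fix a normalization, which is in force in all proofs. Everything above is affinely covariant, so we assume that $y=0$ and that the tilted density
\[
p(x)\doteq e^{\xi\cdot x}f(x)/g(\xi),\qquad \xi=\Xi(y),
\]
has identity covariance. Let $\Lambda(s)\doteq\log\int e^{s\cdot x}p(x)\,dx$. Then $D$ and $\Lambda$ are Legendre transforms of each other. In this section $c,C>0$ depend only on $d$, and $r$ is large. We use the standard bounds for isotropic log-concave densities (see \cite[Section 5]{lv}):
\begin{equation}
p(x)\ge c\ \text{ for }|x|\le c,\qquad p(x)\le Ce^{-c|x|}\ \text{ for all }x. \label{eq:p}
\end{equation}
By concavity, $\log p$ is then uniformly Lipschitz near $0$. Moreover $\Lambda\le C$ near $0$, and $e^{\Lambda(s)}=1+\int(e^{s\cdot x}-1-s\cdot x)p\ge1+c|s|^2$. By convexity and duality,
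\begin{equation}
\Lambda(s)\ge c\min\{|s|^2,|s|\},\qquad D(x)\ge c|x|-C,\qquad D(x)\le C|x|^2\ \text{ for }|x|\le c. \label{eq:D}
\end{equation}
In particular, if $x\in\Omega$, $0<\theta<1$ and $w\in\R^d$ satisfies $|w|\le c(1-\theta)$, then
\begin{equation}
\theta x+w\in\Omega,\qquad D(\theta x+w)\le\theta D(x)+1. \label{eq:conv}
\end{equation}
For $0<\lambda<1$ and $x\in\Omega$ we also have
\begin{equation}
p(x)\le C_\lambda e^{-D(\lambda x)},\qquad p(\lambda x)\ge c_\lambda e^{-D(x)}. \label{eq:pD}
\end{equation}
Indeed, $p\ge cp(x)^\lambda\ge cp(x)$ on the ball of radius $c(1-\lambda)$ about $\lambda x$. So $\Lambda(s)\ge s\cdot\lambda x+\log p(x)-C_\lambda$ for all $s$, which is the first inequality. For the second, let $s$ be a subgradient of $-\lambda\log p$ at $x$. Then $e^{\Lambda(s)}\le e^{s\cdot x}p(x)^\lambda\int p^{1-\lambda}$, whence $e^{-D(x)}\le C_\lambda p(x)^\lambda\le C_\lambda p(\lambda x)$.

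\begin{proof}[Proof of Theorem \ref{theo:cell}]
Let $\|\cdot\|_q$ be the Minkowski functional of the convex set $\{D\le q\}$. Fubini's theorem gives
\begin{equation}
K(v)=\int_0^r\big(\|v\|_q+\|-v\|_q\big)\,dq, \label{eq:layer}
\end{equation}
so $K$ is a norm. From (\ref{eq:D}) and $\|v\|_q\le(r/q)\|v\|_r$ for $q\le r$ we obtain
\begin{equation}
c|v|\log r\le K(v)\le Cr|v|,\qquad r\max_\pm\|\pm v\|_r\le K(v)\le Cr\log r\,\max_\pm\|\pm v\|_r. \label{eq:K}
\end{equation}
In the last inequality the range $q\le1$ contributes at most $C|v|\le C\|v\|_1$.

{\it Upper bounds for $U$.} Let $\phi:\R\to[0,\infty]$ be convex and finite near $0$, with $\phi(0)=0$ and $\phi(\pm\infty)=\infty$. Let $(s_-,s_+)$ be the interior of $\{\phi\le r\}$. Suppose that $u$ is subharmonic and at most $2r$ on the strip over $(s_-,s_+)$, and that $u\le\phi$ on $(s_-,s_+)$. The Poisson integral of $\min\{\phi,r\}$ in the upper half-plane is at least $r/2$ on the two vertical sides. By the maximum principle, four times this integral dominates $u$ in the half-strip. Hence
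\[
u(i)\le\frac4\pi\int\frac{\min\{\phi(s),r\}}{s^2}\,ds.
\]
For $u\in\cU$, apply this to $\zeta\mapsto u(\zeta v)$ with $\phi(s)=D(sv)$. We get $U(iv)\le\frac4\pi K(v)$, which is the first inclusion. Next apply it to $\zeta\mapsto u(\theta x+\zeta\theta\tau)-\theta D(x)$ with $\phi(s)=D(s\theta\tau/(1-\theta))$, as the convexity of $D$ permits. We get
\begin{equation}
U(\theta z)\le\theta D(x)+\frac{2K(\tau)}{1-\theta}\qquad(x\in\Omega,\ 0<\theta<1). \label{eq:up}
\end{equation}
The upper semicontinuous regularization of $U$ is plurisubharmonic and obeys the same bound. Letting $\theta\to1$ shows that it belongs to $\cU$. Thus $U\in\cU$. Using (\ref{eq:up}) and (\ref{eq:conv}), each with $\sqrt\theta$, and also $U\le D+r$, we find
\begin{equation}
U(\theta x+w)\le\theta D(x)+1+\min\Big\{r,\frac{6K(\im w)}{1-\theta}\Big\} \label{eq:up2}
\end{equation}
for $x\in\Omega$, $\frac12\le\theta<1$ and $w\in\C^d$ with $|\re w|\le c(1-\theta)$.

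{\it Lower bounds for $U$.} Let $G(w)\ge0$ be the Green function of $\C\setminus[-1,1]$ with pole at infinity, evaluated at $e^w$. It is subharmonic on $\C$, and $e^w=\cosh(G(w)+i\omega)$ for some real $\omega$. It vanishes for real $w\le0$, and $G(w)\le(\re w)_++1$ everywhere. For $w>0$ we have $G'(w)=(1-e^{-2w})^{-1/2}\le1+(2w)^{-1/2}$, so $G(w)\le w+\sqrt{2w}$. For $\re w\le0$,
\[
|\im e^w|=|\sin\omega|\sinh G(w)\le|e^{2w}-1|^{1/2}\sinh G(w)\le\sqrt{2|w|}\,\sinh(1)\,G(w).
\]
This yields
\begin{equation}
G(a(\zeta-1))\ge\tfrac1{10}\sqrt a\,|\im\zeta|\qquad(0<a\le1,\ |\zeta|\le\tfrac12). \label{eq:G}
\end{equation}
Let $q_j=2^{-j}r$ for those $j\ge1$ with $q_j\ge1$. Take real linear functionals $\ell_j\le\|\cdot\|_{q_j}$, extend them to $\C^d$, and put
\[
u(z)\doteq\frac18\sum_j\sqrt{q_jr}\;G\Big(\frac{q_j}r\big(\ell_j(z)-1\big)\Big).
\]
Convexity gives $q_j(\ell_j(x)-1)\le(D(x)-q_j)_+$. Writing $D$ for $D(x)$, we conclude that
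\[
8u(x)\le\sum_{q_j<D}\Big(\sqrt{2q_jD}+2^{-j/2}D\Big)\le8D,\qquad 8u(z)\le\sum_j2^{-j/2}(D+r).
\]
So $u\in\cU$. Given $z$ with $|z|\le c$, choose $\ell_j$ with $|\ell_j(\tau)|=\max_\pm\|\pm\tau\|_{q_j}$. All $|\ell_j(z)|$ are at most $\frac12$, because $\|\cdot\|_1\le C|\cdot|$. The range $q\le2$ contributes at most $C|\tau|\le K(\tau)/2$ to (\ref{eq:layer}), so $\sum q_j|\ell_j(\tau)|\ge K(\tau)/4$. Now (\ref{eq:G}) gives
\begin{equation}
U(z)\ge K(\tau)/320\qquad(|z|\le c). \label{eq:low}
\end{equation}
Since $\cH$ is star-shaped and $\cK$ has diameter at most $C/\log r$, the second inclusion follows.
\end{proof}

Keeping only the term $j=1$ in the last construction, we also obtain
\begin{equation}
U(z)\ge\frac r{160}|\ell(\tau)|\qquad\text{if }\ell\le\|\cdot\|_r\text{ is linear and }|\ell(z)|\le\tfrac12. \label{eq:low2}
\end{equation}

\section{Comparison with Earlier Bounds}

Let $d=1$, let $y$ be at least the mean, and let $\sigma=\Xi'(y)^{-1/2}$ be the tilted standard deviation. Theorem \ref{theo:cell} and (\ref{eq:K}) give
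\begin{equation}
c\,\sigma/r\le h\le C\sigma/\log r. \label{eq:range}
\end{equation}
By (\ref{eq:p}), $\nu[y+t,\infty)\asymp e^{-I(y)-\xi t}/(1+\xi\sigma)$ for $0\le t\le c\sigma$. Theorem \ref{theo:tail} therefore gives the gap between the best lower bound and the Chernoff bound:
\begin{equation}
-\log\inf_{\mu\in\cM}\mu[y,\infty)-I(y)=\log(1+\xi\sigma)+(1+o(1))\log\frac{e^{\xi h}-1}{\xi h}+O(1). \label{eq:gap}
\end{equation}
This holds as $r\to\infty$, uniformly in $\nu$ and $y$. The first term on the right is the familiar saddlepoint prefactor \cite{daniels}. The second is the cost of the imprecision in the data.

Now fix a large $r$ and let $y\uparrow\sup J$, so that $I(y)\to\infty$. By (\ref{eq:range}) and (\ref{eq:gap}), the gap is $o(I(y))$ if and only if
\[
\Xi(y)=o\Big(I(y)\sqrt{\Xi'(y)}\Big).
\]
This classifies the moment generating functions of log-concave laws by their gap at finite precision. Three examples show the possible sizes of $h$.

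{\it The standard normal law.} The function $\frac12|x|^2+r-\frac12(\sqrt{2r}-|\tau|)_+^2$ is the sum of the pluriharmonic function $\frac12(|x|^2-|\tau|^2)$ and a convex function of $\tau$, and it belongs to $\cU$. For a real unit vector $e$, it is harmonic on $\{\zeta e:0<\im\zeta<\sqrt{2r}\}$ and meets the constraints with equality on both edges. So it equals $U$ there. Thus, in any dimension, $\cH$ is a ball of radius $(1+o(1))/\sqrt{2r}$.

On the line $h\sim\pi\sqrt{2/r}$, so for $y/\sqrt r\to\infty$ the last logarithm in (\ref{eq:gap}) is asymptotic to $\pi y\sqrt{2/r}$. The bound of \cite{theo} is positive only if its window is longer than $\sqrt{2\log2}>1$. Its gap therefore exceeds $y$, however accurate the data are. Near the mean $\Delta\sim h/2$, and we get an inequality of Berry--Esseen type with the best constant:
\[
\sup_{\mu\in\cM}\ \sup_y\big|\mu[y,\infty)-\nu[y,\infty)\big|=(1+o(1))\,\frac{\sqrt\pi}{2\sqrt{\log(1/\varepsilon)}}.
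\]

{\it A gamma law of fixed shape $\alpha\ge1$.} Here $D(x)=\alpha(x/y-\log(1+x/y))$ for $x>-y$, and $D=\infty$ otherwise. So $K(1)\sim r/y$ and $h\asymp y/r$. This is the logarithmic order known from Freud's theorem \cite{freud}. It shows that the lower bound in (\ref{eq:range}) is attained.

{\it The density $\frac12e^{-|x|}$ at $y=0$.} Here $D(x)\sim|x|$ at infinity, so $K(1)\sim2\log r$ and $h\asymp1/\log\log(1/\varepsilon)$. The upper bound in (\ref{eq:range}) is attained as well.

In higher dimensions we obtain the following reversion, together with the scale below which none is possible.

\begin{corollary}
There are $L,c,r_0>0$, depending only on $d$, such that for $r\ge r_0$, every log-concave $\nu$ on $\R^d$, every $y\in J$ and every $\mu\in\cM$,
\[
\mu(y+L\cK)\ge c\,\mathrm{vol}(\cK)\sqrt{\det I''(y)}\;\exp\Big\{-I(y)-L\max_{v\in\cK}\Xi(y)\cdot v\Big\}.
\]
On the other hand, some $\mu\in\cM$ has $\mu(y+2\cK)=0$.
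\end{corollary}

\begin{proof}
It suffices to prove both claims along a subsequence of any sequence with $r_k\to\infty$. Choose $A_k$ so that $A_k^{-1}\cK_k$ lies between the balls of radii $1$ and $\sqrt d$. Then $\Gamma$ contains a ball that depends only on $d$. Fix a Schwartz function $B\ne0$ such that $|B|^2$ has spectrum inside this ball, and fix $L$ with $\int(L^2-|t|^2)|B|^2dt>0$. This integral is unchanged when $dt$ is replaced by any $m\in\cP(\Gamma)$. Hence $m\{|t|<L\}\ge c$. The first claim follows from Theorem \ref{theo:filter}(i), because $f(y)\asymp e^{-I(y)}\sqrt{\det I''(y)}$ by (\ref{eq:p}).

For the second, take $e\in\partial\Gamma$. Let $\psi(t)\ge0$ be a bounded $2\pi$-periodic function of $e\cdot t$ with mean $1$ that vanishes for $|e\cdot t|\le3$. Then $\psi\in\cP(\Gamma)$ and $\psi=0$ on $3\cH_\infty$. Since $2\cK\subset\frac8\pi\cH$, Theorem \ref{theo:filter}(ii) applies.
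\end{proof}

\section{Solving the Optimization Problem}

We work along a sequence as in Theorem \ref{theo:filter}, in normalized coordinates, and often omit the index $k$. Constants may now depend on any fixed parameters but not on $k$, and $k$ is large. We have $K(A_kv)\asymp|v|$, so (\ref{eq:K}) gives
\[
\|A_k\|\le C/\log r,\qquad\|A_k^{-1}\|\le Cr.
\]
The functions $p_k(t)\doteq p(A_kt)/p(0)$ are uniformly bounded and tend to $1$ locally uniformly. Put $U_k(z)\doteq U(A_kz)$. The domains of these functions exhaust $\C^d$. Our first step shows that they become conical.

\begin{lemma}\label{lem:cone}
Along a subsequence, $U_k(z)\to N(\im z)$ locally uniformly on $\C^d$, where $N$ is a norm.
\end{lemma}

\begin{proof}
By (\ref{eq:up}) and (\ref{eq:low}), $c|\tau|\le U_k(z)\le C|\tau|+o(1)$ on compact sets. So a subsequence converges in $L^1_{\rm loc}$ to a plurisubharmonic function $W$ \cite[Theorem 4.1.9]{hpde}. For $\theta<1$ and real $b$, convexity shows that
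\[
z\mapsto U(\theta z+A_kb)-(1-\theta)D\big(A_kb/(1-\theta)\big)
\]
belongs to $\cU$. Thus, uniformly for bounded $b$,
\begin{equation}
U_k(z)\ge U_k(\theta z+b)-o(1). \label{eq:shift}
\end{equation}
Letting $k\to\infty$ and then $\theta\to1$, we see that $W$ is invariant under real translations. Hence $W(z)=N(\tau)$ with $N$ convex and even, and $c|\tau|\le N(\tau)\le C|\tau|$. Hartogs' lemma gives $U_k\le W+o(1)$ on compact sets.

If the convergence is not locally uniform, then along a subsequence $z_k\to z_0$ and $U_k(z_k)\le N(\tau_0)-\delta$ for some $\delta>0$. By (\ref{eq:shift}), $U_k(b+i\theta\tau_k)\le N(\tau_0)-\delta+o(1)$ for all real $b$ with $|b|\le2$. For $|b|\le1$ and a real unit vector $e$, apply the two-constants theorem to $\zeta\mapsto U_k(b+i\theta\tau_k+\zeta e)$ on the upper unit half-disc. It shows that $U_k\le N(\tau_0)-\delta/2$ on a fixed ball about $i\theta\tau_0$. So $N(\theta\tau_0)\le N(\tau_0)-\delta/2$, which is false for $\theta$ near $1$.

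It remains to prove that $N$ equals the norm $N_\infty(\tau)\doteq\lim_{s\to\infty}N(s\tau)/s$. Convexity gives $N\le N_\infty$. Let $t$ satisfy $t\cdot\tau<N_\infty(\tau)$ for all $\tau\ne0$. For every large $R$ we have $t\cdot\tau\le N(\tau)-1$ on $|\tau|=R$. For $0<\delta\le R^{-2}$ consider the pluriharmonic function
\[
v(z)\doteq t\cdot\tau-\delta(|x|^2-|\tau|^2)-\delta.
\]
If $R'$ is large, then $v\le W-\delta$ on the boundary of the box $\{|x|\le R',|\tau|\le R\}$. Hence $v<U_k$ near that boundary. Replacing $U_k$ by $\max\{U_k,v\}$ inside the box preserves plurisubharmonicity. It also preserves both constraints, because $v<0$ at real points and $v\le r_k$ in the box. So $U_k\ge v$ in the box. Letting $k\to\infty$, $\delta\to0$ and $R\to\infty$ gives $N(\tau)\ge t\cdot\tau$. Therefore $N\ge N_\infty$.
\end{proof}

The sets $A_k^{-1}\cH_k$ are uniformly bounded by Theorem \ref{theo:cell}. So Lemma \ref{lem:cone} proves the first assertion of Theorem \ref{theo:filter}, with $\cH_\infty=\{N\le1\}$. Conversely, whenever the cells converge, $N$ is determined and the whole sequence $U_k$ converges. We assume this from now on. Note that $N$ is the support function of $\Gamma$.

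The next lemma exchanges a small fraction of $U_k$ for polynomial decay.

\begin{lemma}\label{lem:decay}
For $\eta,n>0$ there are plurisubharmonic functions $w_k$ on the domains of $U_k$ with
\[
-C\log(2+|z|)\le w_k(z)\le\eta U_k(z)-n\log\min\{1+|\re z|,r\}+C.
\]
\end{lemma}

\begin{proof}
Let $T$ be a real linear map from $\R^d$ to a Euclidean space, with $\|T\|\le C$. Suppose that $C_0U_k(z)\ge|\im Tz|$ whenever $|Tz|\le R$. For $2^{j+1}\le R$ put
\[
v_j(z)\doteq\max\big\{2^{2-j}C_0U_k(z)-1,\ 4^{-j}(|\im Tz|^2-|\re Tz|^2)\big\}\quad\text{if }|Tz|<2^{j+1},
\]
and let $v_j$ be the first entry elsewhere. The second entry is pluriharmonic. For $|Tz|<2^{j+1}$ it is at most $2^{2-j}C_0U_k-4^{-j}|Tz|^2$, so the first entry prevails once $|Tz|\ge2^j$. Hence $v_j$ is plurisubharmonic and
\[
0\le v_j+\min\{1,4^{-j}|Tz|^2\}\le2^{2-j}C_0U_k.
\]
For a large fixed $j_0$, the function $w_T\doteq n\sum_{j\ge j_0}v_j$ therefore satisfies
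\[
-C\log(2+|z|)\le w_T\le\frac\eta{d+1}U_k-n\log\min\{1+|Tz|,R\}+C.
\]
By (\ref{eq:low}) we may take $T$ to be the identity, with $R=c\log r$. By (\ref{eq:low2}) and (\ref{eq:K}) we may also take $T=r\,\ell\circ A_k$ and $R=r/2$, for any linear $\ell\le\|\cdot\|_r$.

Choose $d$ such functionals $\ell^1,\dots,\ell^d$ whose determinant has maximal modulus. By Cramer's rule, every other one is a combination of them with coefficients in $[-1,1]$. So (\ref{eq:K}) gives $\sum_i r|\ell^i(A_kx)|\ge c|x|/\log r$. Let $w_k$ be the sum of the $d+1$ resulting functions $w_T$. The claim follows from
\[
\min\{1+|x|,\log r\}\cdot\min\{1+|x|/\log r,\ r\}\ge c\min\{1+|x|,r\}.\qedhere
\]
\end{proof}

Call a Schwartz function {\it admissible} if its spectrum is a compact subset of the interior of $\frac12\Gamma$.

\begin{lemma}\label{lem:test}
Let $B$ be admissible and $n>0$. There are $\lambda,\theta\in(0,1)$ and holomorphic functions $Q_k$ on $\lambda^{-1}\Omega+i\R^d$ such that $Q_k\circ A_k\to B$ locally uniformly and
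\begin{align}
|Q_k(x)|^2&\le C(1+K(x))^{-n}e^{D(\lambda x)}, \label{eq:Qreal}\\
|Q_k(z)|^2&\le C(1+|z|)^{-n}e^{D(\lambda x)+\theta r}. \label{eq:Qcomplex}
\end{align}
\end{lemma}

\begin{proof}
Choose $\lambda\in(\frac12,1)$ and $\beta<1$ so that $B_1(z)\doteq B(z/\lambda^2)$ has spectrum in $\frac\beta2\Gamma$. Then $|B_1(z)|^2e^{-\beta N(\tau)}$ decays faster than every power of $|z|$. Take $\eta>0$ and $\theta$ with $\beta+\eta<\theta<1$. Put $\varphi_k\doteq\beta U_k+w_k$, where $w_k$ comes from Lemma \ref{lem:decay} with $n+4$ in place of $n$.

Let $R_k\to\infty$ so slowly that $|U_k(z)-N(\tau)|\le1$ for $|z|\le R_k+1$. Let $\chi_k$ be a smooth cut-off function with uniformly bounded gradient, equal to $1$ for $|z|\le R_k$ and to $0$ for $|z|\ge R_k+1$. The domain of $U_k$ is convex and $\varphi_k$ is plurisubharmonic. So H\"ormander's theorem \cite[Theorem 4.4.2]{hscv} gives a solution of $\bar\partial v_k=B_1\bar\partial\chi_k$ with
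\[
\int|v_k|^2e^{-\varphi_k}(1+|z|^2)^{-2}\le\int|B_1\bar\partial\chi_k|^2e^{-\varphi_k}.
\]
On the support of $\chi_k$ we have $e^{-\varphi_k}\le C(2+|z|)^Ce^{-\beta N(\tau)}$, so the right side tends to $0$. The functions $H_k\doteq\chi_kB_1-v_k$ are holomorphic, converge to $B_1$ locally uniformly, and satisfy $\int|H_k|^2e^{-\varphi_k}(1+|z|^2)^{-2}\le C$.

Let $\lambda x\in\Omega$. Use the mean value inequality on the unit ball about $\lambda^2A_k^{-1}z$, and apply (\ref{eq:up2}) at the point $\lambda x$ with parameter $\lambda$. We get
\[
|H_k(\lambda^2A_k^{-1}z)|^2\le\frac{C(1+|A_k^{-1}z|)^4}{\min\{1+K(x),r\}^{n+4}}\exp\big\{\lambda D(\lambda x)+(\beta+\eta)\min\{r,CK(\tau)\}\big\}.
\]
By (\ref{eq:D}), $\lambda D(\lambda x)\le D(\lambda x)-c_1|x|+C$ for some $c_1>0$. By (\ref{eq:K}),
\[
1+K(x)\le C(1+|x|)\min\{1+K(x),r\},\qquad|A_k^{-1}z|\le Cr|z|.
\]
Let $\rho$ be the moment generating function of a smooth probability density supported in $|s|\le c_1/4$. Then $|\rho(z)|^2e^{-c_1|x|/2}$ decays faster than every power of $|z|$, and $\rho\circ A_k\to1$. The functions $Q_k(z)\doteq H_k(\lambda^2A_k^{-1}z)\rho(z)$ have all the stated properties.
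\end{proof}

The data determine the integrals of functions with the growth (\ref{eq:Qcomplex}). For $\mu\in\cM$ write $\tilde\mu(dx)\doteq e^{\xi\cdot x}\mu(dx)/g(\xi)$.

\begin{lemma}\label{lem:pair}
Fix $\lambda\in(0,1)$. Let $P$ be holomorphic on $\lambda^{-1}\Omega+i\R^d$ with $|P(z)|\le M(1+|z|)^{-d-1}e^{D(\lambda x)}$. Then, for $\mu\in\cM$,
\[
\Big|\int P\,d\tilde\mu-\int Pp\,dx\Big|\le CMe^{-r}.
\]
If $d=1$, the function $F(x)\doteq e^{\xi x}(\mu-\nu)[x,\infty)/g(\xi)$ satisfies $|F|\le2e^{-D}$ and $|\int PF\,dx|\le CMre^{-r}$.
\end{lemma}

\begin{proof}
By Cauchy's theorem, $\alpha(s)\doteq(2\pi)^{-d}\int P(x+i\tau)e^{-s\cdot(x+i\tau)}d\tau$ does not depend on $x$. Optimizing over $x$ gives $|\alpha(s)|\le CMe^{-\Lambda(s/\lambda)}$. In particular $\alpha(s)=0$ when $\Lambda(s/\lambda)=\infty$. Fourier inversion gives $P(x)=\int e^{s\cdot x}\alpha(s)\,ds$ on $\lambda^{-1}\Omega\supset\overline\Omega$. By convexity and (\ref{eq:D}),
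\[
\Lambda(s)\le\lambda\Lambda(s/\lambda)\le\Lambda(s/\lambda)-c|s|+C.
\]
The first claim now follows from Fubini's theorem and (\ref{eq:data}).

Let $d=1$. The Chernoff bound, applied to right tails above the mean of $\nu$ and to left tails below it, gives $|(\mu-\nu)[x,\infty)|\le2e^{-I(x)}$. This means $|F|\le2e^{-D}$. Since $sx\le\lambda\Lambda(s/\lambda)+\lambda D(x)$, it follows that $\int e^{sx}|F|\,dx\le Ce^{\lambda\Lambda(s/\lambda)}$. Integration by parts and (\ref{eq:data}) also give $|\int e^{sx}F\,dx|\le e^{\Lambda(s)-r}/|s+\xi|$. Therefore
\[
\Big|\int PF\,dx\Big|\le CM\int e^{-c|s|}\min\Big\{1,\frac{e^{-r}}{|s+\xi|}\Big\}\,ds\le CMre^{-r}.\qedhere
\]
\end{proof}

We need two elementary facts about spectra.
\begin{enumerate}
\item[(S1)] A tempered distribution that annihilates $|B|^2$ for all admissible $B$ has no spectrum in the interior of $\Gamma$.
\item[(S2)] If $P\in L^1$ has spectrum in $\Gamma$, and $\phi\in L^\infty$ has no spectrum in the interior of $\Gamma$, then $\int P\phi=0$.
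\end{enumerate}
For (S1), polarization shows that the Fourier transform of the distribution annihilates every convolution of two test functions supported in the interior of $\frac12\Gamma$. These convolutions span a dense subspace of the test functions on the interior of $\Gamma$. Fact (S2) is clear when the spectrum of $P$ lies in the interior, and it follows in general because $P(\lambda\,\cdot)\to P$ in $L^1$ as $\lambda\uparrow1$.

\begin{proof}[Proof of Theorem \ref{theo:filter}(i)]
Take $Q_k$ from Lemma \ref{lem:test} with $n=d+3$, and put $P_k(z)\doteq Q_k(z)\overline{Q_k(\bar z)}$. Let $q$ be a polynomial of degree at most $2$. Lemma \ref{lem:pair} applies to $P_k(z)q(A_k^{-1}z)$ with $M=Cr^2e^{\theta r}$. Since $|\det A_k|^{-1}\le Cr^d$, we obtain
\[
\int|Q_k(A_kt)|^2q(t)\,m_k(dt)=\int|Q_k(A_kt)|^2q(t)p_k(t)\,dt+o(1)\longrightarrow\int|B|^2q\,dt.
\]
The convergence is dominated, by (\ref{eq:Qreal}) and (\ref{eq:pD}).

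Taking $q=1$ and $B$ without zeros on a given compact set, we see that the $m_k$ are bounded on that set. Taking $q=|t|^2$, we see that the measures $|Q_k\circ A_k|^2m_k$ are tight. So every vague limit point $m$ satisfies $\int|B|^2dm=\int|B|^2dt$ for all admissible $B$. Translating $B$ shows that unit balls have uniformly bounded mass, so $m$ is tempered. By (S1), $m\in\cP(\Gamma)$.
\end{proof}

For the converse we need to pass from an integral bound to a pointwise bound with no loss that depends on $r$.

\begin{lemma}\label{lem:point}
Let $P$ be entire, with $|P(z)|\le e^{D(x)+r}$ and $\int|P|p\,dx\le C|\det A_k|$. For each $\lambda_0\in(\frac12,1)$ and all large $k$, we have $|P(\lambda_0z)|\le C_{\lambda_0}e^{U(z)}$ on $\Omega+i\R^d$.
\end{lemma}

\begin{proof}
For $\lambda<1$ put
\[
S(\lambda)\doteq\max\Big\{1,\ \sup_{x\in\Omega}|P(\lambda x)|e^{-D(x)}\Big\}\le e^r.
\]
Then $\log|P(\lambda z)|-\log S(\lambda)$ belongs to $\cU$, so it suffices to bound $S(\lambda_0)$.

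Fix $\lambda_*\in(\lambda_0,1)$. Let $\lambda_0\le\lambda<\lambda'\le\lambda_*$ and $\delta=\lambda'-\lambda$. By (\ref{eq:up2}) with $\theta=\lambda/\lambda'$,
\[
|P(\lambda x+A_kw)|\le CS(\lambda')e^{D(x)}\qquad(x\in\Omega,\ w\in\C^d,\ |w|\le\delta).
\]
For real $w$ with $|w|\le\delta$, (\ref{eq:pD}) with $\lambda_*$ and (\ref{eq:conv}) give $p(\lambda x+A_kw)\ge ce^{-D(x)}$. Neither the constants nor the required size of $k$ depend on $\lambda$ and $\lambda'$.

If $S(\lambda)>1$, choose $x$ with $|P(\lambda x)|\ge\frac12S(\lambda)e^{D(x)}$. By Cauchy's estimate for the gradient, $|P(\lambda x+A_kw)|\ge\frac14S(\lambda)e^{D(x)}$ for $|w|\le c\delta S(\lambda)/S(\lambda')$. Integrating $|P|p$ over the real points of this set gives
\[
S(\lambda)^{d+1}\le C\delta^{-d}S(\lambda')^d.
\]
This also holds when $S(\lambda)=1$. Iterate it along $\lambda_j=\lambda_*-2^{-j}(\lambda_*-\lambda_0)$. Since $S\le e^r$, the remainder tends to $0$ as $j\to\infty$, and
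\[
\log S(\lambda_0)\le C\sum_{j\ge0}(1+j)\Big(\frac d{d+1}\Big)^j<\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:filter}(ii)]
Let $\psi\in\cP(\Gamma)$ be a bounded density, and fix $R>0$ and $M>2+\sup\psi$. Let $\Psi_k$ be the set of measurable $\phi:\R^d\to[0,M]$ with $\phi(A_kt)=\psi(t)$ for $|t|\le R$. We claim that, for large $k$, some $\phi\in\Psi_k$ satisfies
\begin{equation}
\Big|\int e^{s\cdot x}(\phi-1)p\,dx\Big|\le\tfrac13e^{\Lambda(s)-r}\quad\text{whenever }\Lambda(s)<\infty. \label{eq:feasible}
\end{equation}
Suppose that this fails along a subsequence. The set $\Psi_k$ is convex and weak-$*$ compact, so finitely many of the constraints, say at the points $s_j$, are already inconsistent. Separation in a finite-dimensional space gives $P(x)=\sum a_je^{s_j\cdot x}$, with real $a_j$, such that
\[
\sup_{\phi\in\Psi_k}\int P(\phi-1)p\,dx+\tfrac13e^{-r}\sum|a_j|e^{\Lambda(s_j)}<0.
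\]
In terms of $Z_k\doteq P\circ A_k$ this reads
\begin{equation}
\int_{|t|>R}\big((M-1)Z_k^++Z_k^-\big)p_k+\frac{e^{-r}\sum|a_j|e^{\Lambda(s_j)}}{3p(0)|\det A_k|}<\int_{|t|\le R}Z_k(1-\psi)p_k. \label{eq:dual}
\end{equation}
Normalize $P$ by $\int_{|t|\le R}|Z_k|p_k=1$. Then (\ref{eq:dual}) gives $\int|Z_k|p_k\le C$, and also $\sum|a_j|e^{\Lambda(s_j)}\le e^r$ for large $k$. Since $s\cdot x\le\Lambda(s)+D(x)$, it follows that $|P(z)|\le e^{D(x)+r}$.

By Lemmas \ref{lem:point} and \ref{lem:cone}, a subsequence of $Z_k$ converges locally uniformly to an entire function $Z\not\equiv0$, with $|Z(z)|\le C_\lambda e^{N(\tau)/\lambda}$ for every $\lambda\in(\frac12,1)$. By Fatou's lemma $Z\in L^1(\R^d)$. By the Paley--Wiener theorem its spectrum lies in $\Gamma$. So (S2) gives
\[
\int_{|t|\le R}Z(1-\psi)=\int_{|t|>R}Z(\psi-1).
\]
Applying Fatou's lemma to (\ref{eq:dual}) and substituting, we obtain
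\[
\int_{|t|>R}\big((M-\psi)Z^++\psi Z^-\big)\le0.
\]
Thus $Z=0$ almost everywhere on $\{\psi>0,\ |t|>R\}$. This set has positive measure, since otherwise $\psi$ would be integrable and $0$ would lie in the spectrum of $\psi-1$. Hence $Z\equiv0$, a contradiction. The claim is proved.

Let $R=R_k\to\infty$ slowly, and let $\psi_k$ satisfy (\ref{eq:feasible}). The constraint at $s=-\xi$ gives $|\int\psi_k\,d\nu-1|\le e^{-r}/3$. Consequently $\mu_k=\psi_k\nu/\int\psi_k\,d\nu$ satisfies (\ref{eq:data}), and $m_k\to\psi$.

Finally let $m\in\cP(\Gamma)$ be arbitrary. Testing against translates of $|B|^2$ shows that unit balls have uniformly bounded mass. So the mollifications of $m$ are bounded densities in $\cP(\Gamma)$, and they converge vaguely to $m$. A diagonal argument completes the proof.
\end{proof}

We turn to tails, with $d=1$ and $\Gamma=[-1,1]$. For $\gamma\ge0$ put
\[
\kappa\doteq\frac1\gamma-\frac{2\pi}{e^{2\pi\gamma}-1}\qquad(\kappa\doteq\pi\text{ if }\gamma=0).
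\]
We use the following result, due to Beurling for $\gamma=0$ and to Graham and Vaaler for $\gamma>0$ \cite{vaaler,gv}. There is an entire function $V$ of exponential type at most $1$ such that $E(t)\doteq e^{-\gamma t}\mathbf 1_{t>0}-V(t)$ satisfies
\begin{equation}
0\le E(t)\le\Big(\frac{\sin(t/2)}{t/2}\Big)^2\quad(t\in\R),\qquad\int E\,dt=\kappa. \label{eq:GV}
\end{equation}

\begin{lemma}\label{lem:saw}
Let $m\in\cP([-1,1])$ and $\gamma\ge0$. The equation $\Phi'=\gamma\Phi+1-m$ has exactly one tempered solution without spectrum in $(-1,1)$. This solution satisfies $-\kappa\le\Phi\le2\pi-\kappa$ almost everywhere. In particular, $m$ charges every open interval longer than $2\pi$.
\end{lemma}

\begin{proof}
Two solutions differ by a multiple of $e^{\gamma t}$, which gives uniqueness. Put
\[
\Phi(t)\doteq\int E(s-t)\,(m(ds)-ds).
\]
This function has no spectrum in $(-1,1)$. We have $E'+\gamma E=\delta_0-(V'+\gamma V)$. After mollification, $m-1$ is bounded, and $V'+\gamma V$ is integrable with spectrum in $[-1,1]$. So (S2) shows that $\Phi$ solves the equation. In the same way, the majorant in (\ref{eq:GV}) convolved with $m$ equals $2\pi$. The bounds on $\Phi$ now follow from (\ref{eq:GV}). For the last statement take $\gamma=0$: on an interval that $m$ does not charge, $\Phi$ has slope $1$.
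\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:tail}]
It suffices to prove the inequalities along a subsequence of any sequence with $r_k\to\infty$. Let $A_k$ be multiplication by $a\doteq h/2\pi$, so that $\Gamma=[-1,1]$. We may assume that $\gamma_k\doteq\xi a$ tends to some $\gamma\in[0,\infty]$. Let $\mu_k\in\cM$ be arbitrary. By passing to subsequences we may assume that $m_k\to m\in\cP(\Gamma)$.

Take $P_k$ as in the proof of Theorem \ref{theo:filter}(i), with $B$ free of zeros on $[0,1]$. For $|b|\le c$, (\ref{eq:conv}) gives $D(\lambda(x-b))\le D(\sqrt\lambda\,x)+1$. So Lemma \ref{lem:pair} and (\ref{eq:pD}), both with $\sqrt\lambda$, show that $\int P_k(x-b)\,\tilde\mu_k(dx)\le Ca$ uniformly in $b$. Hence, for a small fixed $c_2>0$,
\begin{equation}
m_k[t,t+1]\le C\quad\text{for }|t|\le c_2/a,\qquad m_k(\R)\le C/a. \label{eq:local}
\end{equation}
The second bound is immediate from (\ref{eq:data}).

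{\it The case $\gamma<\infty$.} With $F$ as in Lemma \ref{lem:pair}, put
\[
\Phi_k(t)\doteq\frac{F(at)}{a\,p(0)}=\int_{[t,\infty)}e^{-\gamma_k(s-t)}\big(m_k(ds)-p_k(s)\,ds\big).
\]
Then $\Phi_k(0)=(\mu_k-\nu)[y,\infty)/(af(y))$ and $|\Phi_k(t)|\le Ca^{-1}e^{-D(at)}$. We claim that
\begin{equation}
|\Phi_k(t)|\le C\big(1+|\Phi_k(0)|+|t|\big)e^{-D(at)}. \label{eq:growth}
\end{equation}
For $|t|\ge c_2/2a$ this follows from the preceding bound. For smaller $|t|$, $D(at)$ is bounded. If $\gamma_k|t|\le1$, then (\ref{eq:local}) gives $|e^{-\gamma_kt}\Phi_k(t)-\Phi_k(0)|\le C(1+|t|)$. If $\gamma_k|t|>1$, it gives
\[
|\Phi_k(t)|\le C(1+1/\gamma_k)+Ca^{-1}e^{-c_2\gamma_k/2a}\le C(1+1/\gamma_k)\le C(1+|t|).
\]
This proves (\ref{eq:growth}).

For every admissible $B$, Lemma \ref{lem:pair} gives $\int\Phi_k(t)P_k(at)\,dt\to0$. Suppose that $|\Phi_k(0)|\to\infty$ along a subsequence. Then $\Phi_k(t)/\Phi_k(0)\to e^{\gamma t}$. Dominated convergence, justified by (\ref{eq:growth}) and (\ref{eq:Qreal}), gives $\int e^{\gamma t}|B|^2dt=0$, which is impossible for $B\ne0$. So $\Phi_k(0)$ is bounded.

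The functions $e^{-\gamma_kt}\Phi_k(t)-\int_0^te^{-\gamma_ks}p_k(s)\,ds$ are nonincreasing. By Helly's theorem, a subsequence of $\Phi_k$ converges almost everywhere to a function $\Phi$, and the limit points of $\Phi_k(0)$ along it lie between $\Phi(0+)$ and $\Phi(0-)$. The function $\Phi$ has at most linear growth and solves $\Phi'=\gamma\Phi+1-m$. By dominated convergence and (S1), it has no spectrum in $(-1,1)$. Lemma \ref{lem:saw} now shows that all limit points of $\Phi_k(0)$ lie in $[-\kappa,2\pi-\kappa]$.

Both ends of this interval can be approached. Apply Theorem \ref{theo:filter}(ii) to the density $\psi$ that equals $2\pi/\eta$ on $[-\eta,0]+2\pi\mathbb Z$ and vanishes elsewhere. By uniqueness, $\Phi$ is then the continuous periodic solution with mean $0$. For $\gamma>0$ it is $\int_t^\infty e^{-\gamma(s-t)}\psi(s)\,ds-1/\gamma$, and for $\gamma=0$ it is a sawtooth. In both cases $\Phi(0)\to-\kappa$ as $\eta\to0$. With $[0,\eta]$ in place of $[-\eta,0]$ we get $\Phi(0)\to2\pi-\kappa$. Thus
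\[
\inf_{\mu\in\cM}\frac{(\mu-\nu)[y,\infty)}{af(y)}\to-\kappa,\qquad\sup_{\mu\in\cM}\frac{(\mu-\nu)[y,\infty)}{af(y)}\to2\pi-\kappa.
\]
On the other hand, locally uniformly in $t$,
\[
\frac{\nu[y+at,\infty)-\nu[y,\infty)}{af(y)}\to-\int_0^te^{-\gamma s}\,ds.
\]
The right side is strictly decreasing in $t$. It equals $-\kappa$ at $t_0\doteq\lim\Delta/a$, and $2\pi-\kappa$ at $t_0-2\pi$. This proves all four inequalities.

{\it The case $\gamma=\infty$.} Now $\Delta/h\to1$. We have
\[
\mu_k[y,\infty)=af(y)\int_{[0,\infty)}e^{-\gamma_kt}\,m_k(dt),\qquad\nu[y+at,\infty)\asymp af(y)\frac{e^{-\gamma_kt}}{\gamma_k},
\]
the second relation holding for each fixed $t$. Fix a small $\eta>0$. By Lemma \ref{lem:saw}, $m_k(0,2\pi+\eta)$ stays bounded away from $0$. By (\ref{eq:local}), the integral above is bounded. Hence, for large $k$,
\[
\nu[y+a(2\pi+\eta),\infty)\le\mu_k[y,\infty)\le\nu[y-a\eta,\infty).
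\]
Conversely, $\nu$ itself belongs to $\cM$. The measures $\mu_k\le C\nu$ obtained from the first density $\psi$ above vanish on $[y,y+a(2\pi-\eta)]$, so they satisfy
\[
\mu_k[y,\infty)\le C\nu[y+a(2\pi-\eta),\infty)\le\nu[y+a(2\pi-2\eta),\infty).
\]
Since $\eta$ is arbitrary, the four inequalities follow.
\end{proof}

\section{Conclusions and Further Questions}

Near a log-concave law, and in the limit of high precision, one set describes how finely the real moment generating function locates probability around a point. This set is the resolution cell. It is a level set of the solution to an obstacle problem, and one integral of the tilted rate function gives it up to absolute constants. On the line it yields the best lower and upper tail bounds. The laws that approach these bounds look locally like a lattice of span $h$.

Three limitations remain. Theorems \ref{theo:tail} and \ref{theo:filter} are proved by compactness, so they come with no rate of convergence and no numerical value for $r_\delta$. The constants in Theorem \ref{theo:cell} are independent of the dimension, but the precision required is not, and we do not know what happens when $d$ grows with $r$. Finally, we assume the same relative precision at every argument. When the precision varies, a natural guess is that the obstacle $D+r$ should be replaced by the Legendre transform of the logarithm of the error bound. We have not proved this.

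\end{document}
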